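\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Kall}{K_{\mathrm{all}}}
\newcommand{\Kend}{K_{\mathrm{end}}}
\newcommand{\esum}{\epsilon_{\mathrm{sum}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Solving entropy-optimal networks globally at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-optimal networks (EON) label a data point by minimizing a function of one probability vector per layer. The guarantees of Bassetti et al.\ for this problem, and their later refinements, require (i) a regularization so strong that only one stationary point exists, and (ii) passes through the whole network for every data point. Here we remove both requirements. For every fixed bound on the coupling between layers, we find a global solution with error $\eta$ per layer in time linear in the size of the network, multiplied by
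\[
\exp\Big(\mathcal O\Big(\frac{\log^2(1/\eta)}{\log\log(1/\eta)}\Big)\Big).
\]
This factor is independent of the widths and the depth. We show that its exponent has the best possible order under the exponential time hypothesis, for every coupling bound above the contraction range. After a precomputation, the cost per data point in labeling and in training no longer grows with the depth. The solution is unique for almost all network parameters, whatever the regularization.
\end{abstract}

\section{Introduction}
A feedforward network obtains its output by composing functions, whereas an energy-based model obtains it by solving an optimization problem. The answer of such a model is only as reliable as its solver. If the solver stops at a local minimum, the predicted label can depend on the starting point of the iteration.

Bassetti, Posp\'i\v{s}il, Groom, O'Kane and Horenko \cite{eon} introduced an energy-based model, EON, whose layers carry probability vectors. Neighboring layers interact through matrices $A_n$, and layer $n$ has width $K_n$ and an entropy weight, or temperature, $\epsilon_n$. Their two theorems \cite[Theorems 2.18 and 2.19]{eon} treat training and labeling by coordinate descent. With $\Kall=\sum_nK_nK_{n+1}$, a training iteration on $T$ points with $K_0$ features costs $\mathcal O(TK_0K_1+T\Kall)$, and a labeling iteration costs $\mathcal O(\Kall)$. Uniqueness of the solution is derived from the condition
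\begin{equation}\label{eq:old}
\min_n\epsilon_n>\max_n\big(\|A_n\|_2+\|A_{n+1}\|_2\big),
\end{equation}
and convergence to it from a similar one \cite[Lemmas 2.12 and 2.14]{eon}. At lower temperatures the iteration is still monotone, but it need not solve the problem.

\subsection{Mean-field problems}
The labeling problem is a mean-field variational problem on a chain. Wang \cite{wang} found the best constant in Euclidean criteria of type \eqref{eq:old}. Bhattacharya, Pati and Yang \cite{bpy} and Caprio, Corenflos and Power \cite{ccp} proved contraction of coordinate updates under weak-dependence conditions in the tradition of Dobrushin \cite{dob}. The global guarantees in these works apply when there is a single stationary point. Without such conditions, a proximal variant is known to converge to some stationary point \cite{baque}. Global algorithms exist for ferromagnetic Ising models, and for general Ising models with an error that is small when the model is dense \cite{jkm}.

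For chains, the closest earlier work is that of Schuch and Cirac \cite{sc} and of Aharonov, Arad and Irani \cite{aai} on quantum spin systems. They replace the state space of each site by a net and apply dynamic programming. For EON, this approach has a cost exponential in the width. Lists of sparse distributions, as used for games on trees \cite{blp}, reduce the dependence on the width, but the logarithm of their size is polynomial in the inverse accuracy.

We also use dynamic programming, and our contribution lies in the lists of candidates. Placing a grid on the few large directions of an interaction and solving for the remaining weak part is an established idea; see Koehler, Lee and Risteski \cite{klr}. So is covering an invariant set by means of the singular values of a linearization, which goes back to Douady and Oesterl\'e \cite{do}. The observation that combines them here is that $k$ consecutive layers damp all but $\mathcal O(k)$ directions by a factor $k^{-k/2}$. Plain exponential decay would lose the factor $\log\log(1/\eta)$ in the result.

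In summary, the available methods for this problem either (i) assume high temperature, (ii) return only a stationary point, or (iii) have a cost exponential in the width or in a power of the inverse accuracy. The next section gives a method without these restrictions (Theorems \ref{thm:train} and \ref{thm:test}), followed by a matching lower bound (Theorem \ref{thm:lower}).

\section{Results}

\subsection{Notation}
We write $\mathbb P^K$ for the probability vectors in $\mathbb R^K$, and $\{\softmax(x)\}_i=e^{x_i}/\sum_je^{x_j}$. A positive $q\in\mathbb P^K$ defines the Euclidean norm $\|u\|_q=(\sum_iq_iu_i^2)^{1/2}\le\|u\|_\infty$. For a linear map $M$ between Euclidean spaces, the operator norm $\|M\|_2$, the Frobenius norm $\|M\|_F$ and the singular values $s_1(M)\ge s_2(M)\ge\dots$ refer to the norms of those spaces. Singular values are padded with zeros, and all projections are orthogonal. For a map from $\|\cdot\|_q$ to $\|\cdot\|_{q'}$, the number $\|M\|_F^2$ is the $q'$-average of the squared norms of the functionals $u\mapsto\{Mu\}_i$. Hence
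\begin{equation}\label{eq:HS}
\|Mu\|_\infty\le\beta\|u\|_q\ \text{ for all }u\quad\Longrightarrow\quad\|M\|_F\le\beta .
\end{equation}
For an interval $I$ of layers, $I^{[k]}$ is the set of layers within distance $k$ of $I$, and $K(I)$ is the sum of $K_nK_{n+1}$ over $n,n+1\in I$. Terms that refer to a nonexistent layer are omitted. Costs are counted as described in Section \ref{sec:methods}.

\subsection{Formulation}

\paragraph{The $\Gamma$ problem}
An EON has widths $K_1,\dots,K_{N+1}\ge2$, centroids $S\in\mathbb R^{K_0\times K_1}$, positive column-stochastic matrices $\theta^{(n)}\in\mathbb R^{K_n\times K_{n+1}}$, and weights $\epsilon_n,\delta_n>0$. For a data point $X$ and feature weights $\gamma_0\ge0$, put
\[
\{b\}_k=\sum_d\{\gamma_0\}_d(X_d-S_{d,k})^2,\qquad \{A_n\}_{j,i}=-\delta_n\log\theta^{(n)}_{i,j}.
\]
As in \cite[Lemmas 2.12--2.14]{eon}, the $\Gamma$ problem keeps $S,\theta,\gamma_0$ fixed and minimizes
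\begin{equation}\label{eq:F}
F(\gamma)=\langle b,\gamma_1\rangle+\sum_{n=1}^N\langle\gamma_{n+1},A_n\gamma_n\rangle+\sum_{n=1}^{N+1}\epsilon_n\langle\gamma_n,\log\gamma_n\rangle,\qquad\gamma_n\in\mathbb P^{K_n}.
\end{equation}
The predicted label is $\gamma_{N+1}$. The training loss is the sum of \eqref{eq:F} over $T$ data points, with $\gamma_{N+1}$ fixed to the known label $\pi(t)$, plus an entropy term for $\gamma_0$.

Let $\esum=\sum_{n\ge1}\epsilon_n$. We call $\gamma$ an \emph{$\eta$-solution} if $F(\gamma)\le\min F+\eta\,\esum$.

\paragraph{Coupling}
Let
\[
a_n=\tfrac14\max_{i,i',j,j'}\big|\{A_n\}_{j,i}-\{A_n\}_{j,i'}-\{A_n\}_{j',i}+\{A_n\}_{j',i'}\big|,\qquad a_0=a_{N+1}=0 .
\]
The \emph{coupling} of the network is $\max_n(a_{n-1}+a_n)/\epsilon_n$. Since $a_n\le\|A_n\|_2/2$, condition \eqref{eq:old} forces it to be less than $1/2$. From now on, $\kappa\ge1$ is any upper bound on the coupling, however large.

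For $0<\eta\le e^{-3}$ we set
\begin{equation}\label{eq:Phi}
\lambda=\log\frac1\eta,\qquad \omega=\Big\lceil\frac{25\lambda}{\log\lambda}\Big\rceil+2,\qquad
\Phi=C_\kappa\exp\Big(C\kappa^2\lambda\min\Big\{N,\frac{\lambda}{\log\lambda}\Big\}\Big).
\end{equation}
Here $C$ is absolute and $C_\kappa$ depends only on $\kappa$. Both may increase from line to line, so a fixed power of $\Phi$ is again written $\Phi$. Finally, $\Kend\le\Kall$ is the sum of $K_nK_{n+1}$ over those $1\le n\le N$ with $n\le2\omega$ or $n\ge N-2\omega$.

\paragraph{Stationary points and covers}
Define $\{\bar A_n\}_{j,i}=\{A_n\}_{j,i}-\{A_n\}_{j,1}-\{A_n\}_{1,i}+\{A_n\}_{1,1}$. On the simplices, replacing $A_n$ by $\bar A_n$ changes $F$ only by linear terms. After this replacement we collect all linear terms of $F$ in the form $-\sum_n\epsilon_n\langle c_n,\gamma_n\rangle$. Only $c_1$ depends on $X$. Put
\[
W_{n,n-1}=-\bar A_{n-1}/\epsilon_n,\qquad W_{n,n+1}=-\bar A_n^{\mathsf T}/\epsilon_n,\qquad B=4\kappa\ge4 .
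\]
If $w_{nm}$ is the largest absolute entry of $W_{nm}$, then
\begin{equation}\label{eq:B}
w_{n,n-1}+w_{n,n+1}\le B .
\end{equation}
We call $\gamma$ \emph{stationary}, with \emph{fields} $h_n$, if for all $n$
\begin{equation}\label{eq:stat}
\gamma_n=\softmax(c_n+h_n),\qquad h_n=\sum_{m=n\pm1}W_{nm}\gamma_m .
\end{equation}
In particular $\|h_n\|_\infty\le B$. An \emph{$r$-cover} of an interval $I$ is a finite set of tuples $(g_n)_{n\in I}$ such that, for every stationary point, some tuple satisfies $\|g_n-h_n\|_\infty\le r$ for all $n\in I$. Lemmas \ref{lem:soft}--\ref{lem:lists} hold for arbitrary vectors $c_n$.

\subsection{EON with arbitrary coupling}
We first reduce the $\Gamma$ problem to covering single layers. We then build a cover of constant accuracy and refine it repeatedly.

\paragraph{Reduction to a covering problem}

\begin{lemma}[Increments of softmax]\label{lem:soft}
Let $\|u\|_\infty\le r$, $q(\tau)=\softmax(x+\tau u)$ and $\Sigma(q)=\diag(q)-qq^{\mathsf T}$. Then
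\[
\|q(1)-q(0)\|_1\le\max_{0\le\tau\le1}\|u\|_{q(\tau)}\le r,\qquad\|q(1)-q(0)-\Sigma(q(0))u\|_1\le r^2 .
\]
\end{lemma}
\begin{proof}
Let $\bar u$ and $v$ be the mean and the variance of $u$ under $q(\tau)$. Then $q_i'=q_i(u_i-\bar u)$ and $q_i''=q_i((u_i-\bar u)^2-v)$. Thus $\|q'\|_1\le\sqrt v\le\|u\|_{q(\tau)}$ and $\|q''\|_1\le2v\le2r^2$. Integration gives both claims.
\end{proof}

\begin{lemma}[$\Gamma$ problem: rounding a minimizer]\label{lem:round}
A minimizer $\hat\gamma$ of $F$ exists, and every minimizer is stationary. Let $h_n$ be its fields. If $\|g_n-h_n\|_\infty\le r$ and $\gamma_n=\softmax(c_n+g_n)$ for all $n$, then $F(\gamma)\le F(\hat\gamma)+(1+\kappa)r^2\esum$.
\end{lemma}
\begin{proof}
Existence follows from compactness. With the other layers fixed, $F$ equals $\epsilon_n\mathrm{KL}(\gamma_n\,\|\softmax(c_n+h_n))$ plus a constant, where $\mathrm{KL}$ is the Kullback--Leibler divergence. So a minimizer satisfies \eqref{eq:stat}. With $v_n=\gamma_n-\hat\gamma_n$, expanding $F$ and using \eqref{eq:stat} gives
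\[
F(\gamma)-F(\hat\gamma)=\sum_n\epsilon_n\mathrm{KL}(\gamma_n\|\hat\gamma_n)+\sum_n\langle v_{n+1},A_nv_n\rangle .
\]
By Lemma \ref{lem:soft}, $\|v_n\|_1\le r$. Each divergence is at most its symmetrization, which equals $\langle v_n,g_n-h_n\rangle\le r^2$. A vector with sum zero and unit $\ell^1$ norm is a convex combination of halved differences of two coordinate vectors. For zero-sum $v,v'$ we therefore have
\begin{equation}\label{eq:a}
|\langle v',A_nv\rangle|\le a_n\|v'\|_1\|v\|_1 .
\end{equation}
It remains to use $\sum_na_n\le\kappa\,\esum$.
\end{proof}

\paragraph{Auxiliary linear algebra}

\begin{lemma}[Compression and grids]\label{lem:aux}
\leavevmode
\begin{itemize}
\item[(a)] Let $M$ be a $K'\times K$ matrix with $\|M\|_F\le\beta$, let $\xi>0$, and put $d=\lceil\beta^2/\xi^2\rceil$. In $KK'\,\mathrm{poly}(d)$ operations one can find an orthonormal basis of the range of a projection $P$ of rank at most $d$ with $\|M(\Id-P)\|_2\le\xi$.
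\item[(b)] Let $0<\xi\le\varrho$. A $d$-dimensional ball of radius $\varrho$ about the origin contains a grid of at most $(9\varrho/\xi)^d$ points that approximates each of its points within $\xi$. The grid can be listed at cost $\mathrm{poly}(d)$ per point.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $d\ge K$, take $P=\Id$. Otherwise use the Frequent Directions algorithm \cite[Theorems 1.1 and 1.5]{fd}. In $\mathcal O(KK'd)$ operations it deterministically computes a $d\times K$ matrix $M'$ with $0\le\|Mx\|^2-\|M'x\|^2\le\|M\|_F^2/d$ for all unit vectors $x$. Let $P$ project onto the row space of $M'$.

(b) Take the points of $(\xi/\sqrt d)\mathbb Z^d$ in the ball, listed coordinate by coordinate. Rounding towards zero gives the approximation. The lattice cubes centered at these points lie in the ball of radius $2\varrho$, whose volume is at most $(2\varrho)^d(2\pi e/d)^{d/2}$. This gives the count.
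\end{proof}

\begin{lemma}[Transmission through $k$ layers]\label{lem:trans}
Let $R_{nm}$, $|n-m|=1$, be maps between Euclidean spaces with $\|R_{nm}\|_2\le1/4$ and $\|R_{nm}\|_F\le B$. Let $R$ be the block matrix that they form on an interval $[s,t]$, and let $G=(\Id-R)^{-1}$. If $k\ge1$ and $I'\subset[s+k-1,t]$, then for every $p\ge1$
\[
s_p\big(G_{I',s}R_{s,s-1}\big)\le(4B^2/p)^{k/2}.
\]
\end{lemma}
\begin{proof}
Let $G^j$ be the corresponding inverse on $[j,t]$. Every such restriction of $R$ has norm at most $1/2$, so $\|G^j\|_2\le2$. Given $y_{s-1}$, let $y=G_{:,s}R_{s,s-1}y_{s-1}$. The equations for $y$ in the rows $j,\dots,t$ give $y_{[j,t]}=G^j_{:,j}R_{j,j-1}y_{j-1}$. Applying this for $j=s,\dots,s+k-1$ writes $Y=G_{I',s}R_{s,s-1}$ as a product of $k$ factors, each of Frobenius norm at most $2B$.

The product of the $p$ largest singular values is the norm of the $p$-th exterior power, so it is submultiplicative (Horn's inequality). For each factor it is at most $(4B^2/p)^{p/2}$, by the inequality of arithmetic and geometric means. Hence $s_p(Y)^p\le(4B^2/p)^{pk/2}$.
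\end{proof}

\paragraph{Solution of the covering problem}

\begin{lemma}[Covering problem: coarse solution]\label{lem:coarse}
For every $r>0$, each layer $n$ has an $r$-cover whose size is bounded in terms of $B$ and $r$ alone. It can be computed from the vectors $c_m$ and the matrices $W$ on $\{n\}^{[2]}$, in $\mathcal O_{B,r}(K(\{n\}^{[2]}))$ operations.
\end{lemma}
\begin{proof}
Let $p_n=\softmax(c_n)$. If $\|h\|_\infty\le B$, then $\softmax(c_n+h)\le e^{2B}p_n$ componentwise. For a stationary point, the componentwise ratios $\varrho_m=\gamma_m/p_m$ therefore satisfy $\|\varrho_m\|_{p_m}^2=\langle\gamma_m,\varrho_m\rangle\le e^{2B}$. Moreover $h_n=\sum_mV_{nm}\varrho_m$ with $V_{nm}=W_{nm}\diag(p_m)$. By \eqref{eq:HS}, $\|V_{nm}\|_F\le B$ as a map from $\|\cdot\|_{p_m}$ to $\|\cdot\|_{p_n}$.

Fix $\xi\in(0,1)$. Compress each $V_{nm}$ with tolerance $\xi$. In the range of its projection, take a $\xi$-grid of the ball of radius $e^B$. List all sums $\sum_mV_{nm}z_m$ over grid points $z_m$, and clip their components to $[-B,B]$. Clipping does not increase the distance to $h_n$, so some member $\tilde h_n$ satisfies
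\[
\|\tilde h_n-h_n\|_{p_n}\le2(\xi e^B+B\xi)\le4\xi e^B .
\]
Lemma \ref{lem:soft} and the componentwise bound above give $\|\softmax(c_n+\tilde h_n)-\gamma_n\|_1\le4\xi e^{2B}$. The vectors $\sum_mW_{nm}\softmax(c_m+\tilde h_m)$, taken over the lists of the neighbors $m=n\pm1$, thus form a $4B\xi e^{2B}$-cover of layer $n$. Choose $\xi$ small enough.
\end{proof}

\begin{lemma}[Covering problem: quadratic refinement]\label{lem:refine}
Let $0<r<1$, and let $k\ge1$ be an integer with $k^{-k/2}\le r$. Let $I$ be an interval and $I^+=I^{[k+1]}$. An $r$-cover of $I^+$ can be turned into a $12B^2r^2$-cover of $I$ that is larger by a factor of at most $(9/r)^{43B^2|I^+|}$. The cost is $K(I^+)\,\mathrm{poly}(B,k,1/r)$ per tuple produced.
\end{lemma}
\begin{proof}
We treat each tuple $g$ of the given cover separately. The construction uses only $g$. For the error estimates, fix a stationary point such that $u=h-g$ satisfies $\|u_n\|_\infty\le r$ on $I^+$. Put $J=I^{[k]}$, $I'=I^{[1]}$ and $\partial=I^+\setminus J$. The set $\partial$ has at most two layers.

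\emph{Linearization.} Let $q_n=\softmax(c_n+g_n)$, and give layer $n$ the norm $\|\cdot\|_{q_n}$. For $n\in J$ and $m=n\pm1$ define
\[
M_{nm}=W_{nm}\Sigma(q_m),\qquad f_n=\sum_mW_{nm}q_m-g_n .
\]
By \eqref{eq:B}, \eqref{eq:stat} and Lemma \ref{lem:soft},
\begin{equation}\label{eq:lin}
u_n=f_n+\sum_mM_{nm}u_m+e_n,\qquad\|e_n\|_\infty\le Br^2,\quad\|f_n\|_\infty\le(1+B)r .
\end{equation}
Since $\|\Sigma(q)v\|_1\le\|v\|_q$, we have
\begin{equation}\label{eq:M}
\|M_{nm}v\|_\infty\le w_{nm}\|v\|_{q_m},
\end{equation}
and so $\|M_{nm}\|_F\le B$ by \eqref{eq:HS}.

\emph{Removal of the large directions.} For $m\in I^+$, let $M_{:,m}$ be the block column with rows in $J$. Lemma \ref{lem:aux}(a) gives a projection $P_m$ of rank at most $\lceil32B^2\rceil$ such that $R_{nm}=M_{nm}(\Id-P_m)$ has $\|R_{nm}\|_2\le1/4$. Also $\|R_{nm}\|_F\le B$. Let $R$ be the resulting block matrix on $J$, and $G=(\Id-R)^{-1}$. Then \eqref{eq:lin} becomes
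\begin{equation}\label{eq:res}
u_J=G\Big(f+e+\sum_{m\in I^+}M_{:,m}P_mu_m+\sum_{m\in\partial}R_{:,m}u_m\Big).
\end{equation}
We use two norms on tuples: the Euclidean norm of the direct sum, and $\|v\|_{\max}=\max_n\|v_n\|_{q_n}$. In both, $R$ has norm at most $1/2$ and $G$ has norm at most $2$. Let $\tilde G$ be the Neumann series of $G$, truncated after $\lceil\log_2(2/r)\rceil$ terms. In both norms $\|G-\tilde G\|\le r$.

\emph{The boundary.} For $m\in\partial$, let $Y_m$ consist of the rows $I'$ of $GR_{:,m}$. If $m$ is on the left, then $J$ starts exactly $k-1$ layers before $I'$, and the right side is symmetric. With $p=\lceil4B^2k\rceil$, Lemma \ref{lem:trans} gives $s_p(Y_m)\le k^{-k/2}\le r$.

To find the leading directions of $Y_m$ cheaply, compress $R_{:,m}$ with tolerance $r$, obtaining a projection $\Pi_m$ of rank at most $\lceil B^2/r^2\rceil$. Let $\tilde Y_m$ consist of the rows $I'$ of $\tilde GR_{:,m}\Pi_m$. Then $\|Y_m-\tilde Y_m\|_2\le3r$, so $s_p(\tilde Y_m)\le4r$. Let $Q_m$ project onto the $p$ leading right singular vectors of $\tilde Y_m$, or onto its row space if the rank is smaller. Then
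\begin{equation}\label{eq:Q}
\|Y_m(\Id-Q_m)\|_2\le7r .
\end{equation}

\emph{The new tuples.} Let $z_m$ ($m\in I^+$) and $y_m$ ($m\in\partial$) run through $r^2$-grids of the balls of radius $r$ in the ranges of $P_m$ and $Q_m$. For each choice, compute
\[
v=f+\sum_{m\in I^+}M_{:,m}z_m+\sum_{m\in\partial}R_{:,m}y_m,\qquad\tilde u=\tilde Gv,
\]
and output the tuple $g'_n=g_n+f_n+\sum_mM_{nm}\tilde u_m$, $n\in I$.

Consider a choice with $z_m$ within $r^2$ of $P_mu_m$ and $y_m$ within $r^2$ of $Q_mu_m$. By \eqref{eq:res},
\begin{align*}
u_J-\tilde u={}&Ge+G\sum_{m\in I^+}M_{:,m}(P_mu_m-z_m)+\sum_{m\in\partial}GR_{:,m}(Q_mu_m-y_m)\\
&+\sum_{m\in\partial}GR_{:,m}(\Id-Q_m)u_m+(G-\tilde G)v .
\end{align*}
We have $\|v\|_{\max}\le(1+B)r+Br+r/2\le3Br$. On $I'$, by \eqref{eq:lin}, \eqref{eq:M} and \eqref{eq:Q}, the five terms have $\|\cdot\|_{\max}$ at most
\[
2Br^2,\quad 2Br^2,\quad r^2,\quad 14r^2,\quad 3Br^2 .
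\]
Their sum is at most $11Br^2$, because $B\ge4$. For $n\in I$, \eqref{eq:lin} and \eqref{eq:M} now give
\[
\|h_n-g_n'\|_\infty=\Big\|e_n+\sum_mM_{nm}(u_m-\tilde u_m)\Big\|_\infty\le12B^2r^2 .
\]

\emph{Size and cost.} If $\partial$ is nonempty, then $k\le|I^+|$. The grids therefore have total dimension at most $\lceil32B^2\rceil|I^+|+|\partial|p\le43B^2|I^+|$, and Lemma \ref{lem:aux}(b) gives the size. Projections are stored through bases of their ranges, so one application of $R$ costs $K(I^+)\,\mathrm{poly}(B)$. In such a basis $\tilde Y_m$ has at most $\lceil B^2/r^2\rceil$ columns. Forming it, decomposing it and evaluating $g'$ all stay within the stated cost.
\end{proof}

\begin{lemma}[$\Gamma$ problem: short lists of candidates]\label{lem:lists}
There are lists $\mathcal C_n\subset\mathbb P^{K_n}$, each of at most $\Phi$ positive vectors, with the following properties.
\begin{itemize}
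\item[(a)] The list $\mathcal C_n$ is computed from the vectors $c_m$ and the matrices $W$ on $\{n\}^{[\omega]}$ alone, in $\Phi\,K(\{n\}^{[\omega]})$ operations.
\item[(b)] For every minimizer $\hat\gamma$ there is an $\eta$-solution $\gamma\in\prod_n\mathcal C_n$ with $\|\gamma_n-\hat\gamma_n\|_1\le\sqrt\eta$ for all $n$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $r_0=(12B^2)^{-2}$ and $r_{i+1}=r_i^{3/2}$, so that $12B^2r_i^2\le r_{i+1}$. Let $\ell_i=\log(1/r_i)>10$ and $k_i=\lceil4\ell_i/\log\ell_i\rceil$. Since $k_i\ge\sqrt{\ell_i}$, we have $k_i\log k_i\ge2\ell_i$, that is, $k_i^{-k_i/2}\le r_i$.

Let $i_*$ be the first index with $(1+\kappa)r_{i_*}^2\le\eta$. For $i<i_*$ we have $2\ell_i<\lambda+\log(1+\kappa)\le\lambda+\ell_i$, so $\ell_i<\lambda$. At each step $\ell_i$ grows by the factor $3/2$, and $\ell_i/\log\ell_i$ by at least $5/4$. Hence
\begin{equation}\label{eq:sums}
\sum_{i<i_*}\ell_i\le3\lambda,\qquad\sum_{i<i_*}(k_i+1)\le\sum_{i<i_*}\frac{5\ell_i}{\log\ell_i}\le\frac{25\lambda}{\log\lambda}.
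\end{equation}
Define $I_{i_*}=\{n\}$ and $I_i=I_{i+1}^{[k_i+1]}$. By \eqref{eq:sums}, $I_0^{[2]}\subset\{n\}^{[\omega]}$, and $|I_0|=\mathcal O(\bar N)$ with $\bar N=\min\{N,\lambda/\log\lambda\}$.

The product of the covers from Lemma \ref{lem:coarse} is an $r_0$-cover of $I_0$. Applying Lemma \ref{lem:refine} successively yields an $r_{i_*}$-cover of $\{n\}$, of size at most
\[
C_\kappa^{|I_0|}\prod_{i<i_*}(9/r_i)^{43B^2|I_0|}\le C_\kappa^{\bar N}\exp(C\kappa^2\bar N\lambda).
\]
If $e^\lambda\ge C_\kappa$, the first factor is at most $e^{\bar N\lambda}$. Otherwise it is bounded in terms of $\kappa$, since $\bar N\le\lambda$. So the size is at most $\Phi$, and the cost is as stated in (a). Let $\mathcal C_n$ consist of the vectors $\softmax(c_n+g_n)$ with $g_n$ in this cover. Part (b) follows from Lemmas \ref{lem:soft} and \ref{lem:round}.
\end{proof}

\paragraph{Uniqueness of the solution}
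Uniqueness cannot hold for all parameters. Take two layers of width two, $b=0$, a symmetric $\theta^{(1)}$, and $\epsilon_1=\epsilon_2<a_1$. The uniform point is then a saddle, and swapping the two states maps a minimizer to a different one. The standard device of differentiating the optimal value shows that such cases are exceptional.

\begin{lemma}[$\Gamma$ problem: uniqueness almost everywhere]\label{lem:unique}
Fix $\epsilon,\delta>0$, $X$ and $\gamma_0\ne0$. For Lebesgue-almost every $(S,\theta)$, the function $F$ has exactly one minimizer.
\end{lemma}
\begin{proof}
The value $V(S,\theta)=\min F$ is locally Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. Discarding a further null set, assume that $S_{d,k}\ne X_d$ for all $d,k$, and that each $\theta^{(n)}$ has distinct columns.

Let $\gamma,\gamma'$ be minimizers at such a point. As functions of the parameters, $F(\gamma)-V$ and $F(\gamma')-V$ are nonnegative and vanish there. So $F(\gamma)$ and $F(\gamma')$ have the same parameter derivatives. The derivative in $S_{d,k}$ is $2\{\gamma_0\}_d\{\gamma_1\}_k(S_{d,k}-X_d)$, which gives $\gamma_1=\gamma_1'$.

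Suppose $\gamma_n=\gamma_n'$. Varying column $j$ of $\theta^{(n)}$ within its simplex shows that
\[
\big(\{\gamma_{n+1}\}_j-\{\gamma'_{n+1}\}_j\big)\,\{\gamma_n\}_i/\theta^{(n)}_{i,j}
\]
does not depend on $i$. If the first factor is nonzero, that column must equal $\gamma_n$. This can happen for at most one $j$. Two probability vectors cannot differ in exactly one component, so $\gamma_{n+1}=\gamma'_{n+1}$.
\end{proof}

\subsubsection{Solution of the EON problem}
Every term of $F$ involves at most two adjacent layers. The usual dynamic program for chains therefore minimizes $F$ exactly over $\prod_n\mathcal C_n$. Moving from left to right, it stores for each candidate in layer $n$ the least value of the terms on layers $1,\dots,n$. By Lemma \ref{lem:lists}, it returns an $\eta$-solution. Each link belongs to at most $\min\{N+1,2\omega+1\}$ of the windows $\{n\}^{[\omega]}$, so the total cost, lists included, is $\mathcal O(\Phi\Kall)$.

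In training, the same method applies to the free layers $1,\dots,N$, with the term $\langle\pi(t),A_N\gamma_N\rangle$ absorbed into $c_N$. (For $N=1$ a single softmax suffices.) Starting from any feasible $\gamma_0,S$ and a positive $\theta$, we repeat the following steps.
\begin{enumerate}
\item Compute an $\eta$-solution of the $\Gamma$ problem for each data point.
\item From the second iteration on, stop if these solutions would lower the loss by at most $T\eta\,\esum$. Otherwise accept them.
\item Update $\gamma_0$, then $S$ and $\theta$, by the formulas of \cite[Lemmas 2.3, 2.4, 2.15 and 2.16]{eon}.
\end{enumerate}
The updates in step 3 do not increase the loss, and those of $S$ and $\theta$ are exact minimizations. The updates of $\gamma_0$ and $S$ cost $\mathcal O(TK_0K_1)$. The new $\theta^{(n)}$ is the matrix
\begin{equation}\label{eq:counts}
\sum_{t=1}^T\gamma_n(t)\gamma_{n+1}(t)^{\mathsf T}
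\end{equation}
with its columns normalized.

\begin{theorem}[Training with global $\Gamma$ steps]\label{thm:train}
Let $\epsilon,\delta>0$ be arbitrary, and let every class occur in the training labels. The procedure above decreases the loss monotonically and stops after finitely many iterations. At the final point, $S$ and $\theta$ are optimal given the other variables, and no simultaneous change of the layers $1,\dots,N$ lowers the loss by more than $2T\eta\,\esum$. An iteration that starts with coupling at most $\kappa$ costs
\[
\mathcal O\big(TK_0K_1+\Phi\,(T\Kend+\Kall)\big).
\]
\end{theorem}
\begin{proof}
All candidates are positive, so by \eqref{eq:counts} $\theta$ stays positive. The loss is bounded below, because the entropy terms are bounded and the other terms are nonnegative. Every accepted iteration after the first lowers it by more than $T\eta\,\esum$, so the procedure stops. The claims about the final point follow from steps 1--3.

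If $N\le4\omega+1$, then $\Kend=\Kall$ and the cost is immediate. Otherwise, note that only $c_1$ and $c_N$ depend on the data point. By Lemma \ref{lem:lists}(a), the lists of the layers $\omega+2,\dots,N-\omega-1$ are common to all points. For each pair of candidates at the two ends of this interval, compute the best path between them once, and store its value. This costs $\mathcal O(\Phi\Kall)$. For each data point, the remaining lists and the rest of the dynamic program cost $\mathcal O(K_0K_1+\Phi\Kend)$.

Points that use the same pair share the whole stored path. After counting how often each pair is used, we obtain the sums \eqref{eq:counts} and the entropy terms on the interval in $\mathcal O(\Phi\Kall)$ operations. Outside the interval they cost $\mathcal O(T\Kend)$. Together with the input term, these quantities give the loss needed in step 2 and the update of $\theta$.
\end{proof}

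\begin{theorem}[Global solution on unlabeled data]\label{thm:test}
Let $\epsilon,\delta>0$ be arbitrary, let the coupling be at most $\kappa$, and let $\Phi$ be as in \eqref{eq:Phi}.
\begin{itemize}
\item[(a)] An $\eta$-solution is computed deterministically in $\mathcal O(K_0K_1+\Phi\Kall)$ operations.
\item[(b)] After one precomputation of cost $\mathcal O(\Phi\Kall)$, each data point requires only $\mathcal O(K_0K_1+\Phi\Kend)$ operations. The inner layers of the solution are returned as a pointer to a stored path.
\item[(c)] At the same cost one obtains a set of labels of $2\eta$-solutions such that the label of every exact minimizer is within $\ell^1$ distance $\sqrt\eta$ of this set.
\item[(d)] For every $X$ and $\gamma_0\neq0$, the exact solution is unique for almost every $(S,\theta)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) was shown above, and (d) is Lemma \ref{lem:unique}. For (b) we may assume $N>4\omega+1$. Only the lists of the layers $1,\dots,\omega+1$ depend on the data point. We store the best path for every pair of candidates in layers $\omega+2$ and $N+1$, and proceed as in the previous proof. For (c), take the candidates of layer $N+1$ whose best value is within $\eta\,\esum$ of the best value overall. They are labels of $2\eta$-solutions, and Lemma \ref{lem:lists}(b) gives the covering property.
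\end{proof}

\subsection{Hard instances of the EON problem}
We now show that the exponent $\lambda^2/\log\lambda$ is necessary. The construction carries $k$ running sums of about $m$ digits each along the chain. Encoding subset sum by running sums is a known source of hardness in bounded treewidth \cite{bm}; see \cite{dpk} for quartic polynomials on paths. Here the only available nonlinearity is the entropy, and all $k$ sums must pass through links of bounded coupling. We let each sum be strongly coupled on only a fraction of order $1/k$ of the links. This costs a factor $k^{-\mathcal O(k)}$ in accuracy, as Lemma \ref{lem:trans} suggests.

Fix $\kappa>1$. In this subsection, implied constants may depend on $\kappa$, and the auxiliary letters are used afresh.

\paragraph{A partition problem}
Take a 3-CNF formula with $M\ge2$ clauses, and encode truth values by $\pm1$. For each clause with literals $l_1,l_2,l_3$, write the equation $l_1+l_2+l_3+s'+s''-s_0=0$. The signs $s',s''$ are new for each clause, and $s_0$ is common to all. A global sign change makes $s_0=1$, so the system is solvable exactly when the formula is satisfiable.

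Given $1\le k\le M$, split the equations into $k$ groups of at most $m=\lceil M/k\rceil$. Within each group, add them with the weights $1,8,8^2,\dots$. Every left-hand side is an integer of absolute value at most $6$, so the solutions are unchanged. We obtain integers $\alpha_{t,j}$ with $\sum_{t,j}|\alpha_{t,j}|\le6k8^m$, and $\nu\le5M+1$, such that the formula is satisfiable if and only if
\begin{equation}\label{eq:part}
\sum_{t=1}^\nu\alpha_{t,j}s_t=0\quad(j=1,\dots,k)\qquad\text{for some }s\in\{\pm1\}^\nu .
\end{equation}

\paragraph{The quadratic form}
Put $\rho_l=(U/(U+l))^2$, where the integer $U\ge2$ is so large that
\begin{equation}\label{eq:U}
\frac1{1+\rho_1^2}+\frac2{U^2}<\frac\kappa2 .
\end{equation}
Let $D=U^2$, $P=2D(k+1)$, $N=\nu P$ and $\beta(i)=\prod_{l=1}^i\rho_l^2$.

There are $k+1$ \emph{tracks} $j=0,\dots,k$. Track $j$ has a variable $w_{n,j}$ in each layer $n=1,\dots,N$, and we set $w_{0,j}=w_{N+1,j}=0$. Its \emph{peaks} are the integers congruent to $P/2+2Dj$ modulo $P$. For $0\le n\le N$ let $\beta_{n,j}=\beta(i)$, where $i$ is the distance from $n$ to the nearest peak of track $j$. As the one exception, $\beta_{n,0}=0$ when $P$ divides $n$. This cuts track $0$ into $\nu$ identical \emph{segments}.

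Segment $t$ has its peak at $n_t=(t-\frac12)P$, and we write $x_t=w_{n_t,0}$. Layer $n_t+1$ receives further variables $y_{t,1},\dots,y_{t,k}$.

Choose an integer $Z$ that exceeds the number of variables, $1/\beta(P/2)$, $\sum|\alpha_{t,j}|$ and a sufficiently large constant. Since $\log(1/\beta(P/2))=\mathcal O(k\log(k+1))$, we can take
\begin{equation}\label{eq:Z}
\log Z=\Theta\big(m+k\log(k+1)+\log M\big).
\end{equation}
Let $\tau=Z^{-20}$ and $\mu=\tau^6$. Put $d_{n_t,j}=\tau^2\alpha_{t,j}x_t$ for $j\ge1$, and $d_{n,j}=0$ in all other cases. Writing $w$ for the vector of all variables, define
\begin{align}
H_0(w)={}&\sum_{j=0}^k\sum_{n=0}^N\beta_{n,j}\big(w_{n+1,j}-w_{n,j}-d_{n,j}\big)^2\nonumber\\
&+\sum_{t=1}^\nu\sum_{j=1}^k\big(y_{t,j}-\tau x_t+\tau\beta_{n_t,j}\alpha_{t,j}w_{n_t,j}\big)^2,\label{eq:H}\\
H(w)={}&H_0(w)-\mu\sum_tx_t^2 .\nonumber
\end{align}
The only products of distinct variables in the same layer are $x_tw_{n_t,j}$, and they cancel between the two lines of \eqref{eq:H}. So the off-diagonal entries $H_{ab}$ of the symmetric matrix of $H$ join adjacent layers only.

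Let $H^\circ$ be this matrix with $\tau=\mu=0$. Directly from \eqref{eq:H},
\begin{equation}\label{eq:pert}
1/Z\le H^\circ_{aa}\le2,\qquad|H_{ab}-H^\circ_{ab}|\le\tau Z\quad\text{for all }a,b .
\end{equation}
Put $J_{ab}=H_{ab}/\sqrt{H_{aa}H_{bb}}$.

\begin{lemma}[Hard instances: bounded coupling]\label{lem:budget}
For $1\le n<N$, the sum of $|J_{ab}|$ over $a$ in layer $n$ and $b$ in layer $n+1$ is at most $1/(1+\rho_1^2)+2/U^2+\mathcal O(\tau Z^4)$.
\end{lemma}
\begin{proof}
By \eqref{eq:pert}, passing from $H$ to $H^\circ$ changes each of at most $Z^2$ terms by $\mathcal O(\tau Z^2)$. For $H^\circ$, track $j$ contributes
\[
J^\circ=\frac{\beta_{n,j}}{\sqrt{(\beta_{n-1,j}+\beta_{n,j})(\beta_{n,j}+\beta_{n+1,j})}} ,
\]
and there are no other terms. Let $i$ be the distance from $n$ to the nearest peak of that track. If $i\ge1$, one neighboring weight is $\beta(i-1)$, so $J^\circ\le\rho_i\le U^2/i^2$. If $i=0$, then $J^\circ=1/(1+\rho_1^2)$. If $1\le i\le D$, then $i+1<P/2$, and the Cauchy--Schwarz inequality gives
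\[
(J^\circ)^{-2}=(1+\rho_i^{-2})(1+\rho_{i+1}^2)\ge(1+\rho_{i+1}/\rho_i)^2\ge(1+\rho_1)^2 .
\]
The peaks of all tracks form a progression of step $2D$. The track that owns the peak closest to $n$ has $i\le D$, so it contributes at most $1/(1+\rho_1^2)$. The other peaks, in order, are at distances at least $D,2D,3D,\dots$. The other tracks thus contribute at most $\sum_{l\ge1}U^2/(lD)^2\le2/U^2$.
\end{proof}

\paragraph{The network}
For $|u|\le1$, let
\[
\psi(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)-\frac{u^2}2=\sum_{l\ge2}\frac{u^{2l}}{2l(2l-1)} .
\]
Then $0\le\psi(u)-u^4/12\le u^6$. On the box $|w_a|\le H_{aa}^{-1/2}$, define
\[
E(w)=\tfrac12H(w)+\sum_a\psi\big(\sqrt{H_{aa}}\,w_a\big).
\]

\begin{lemma}[Hard instances: realization as an EON]\label{lem:embed}
There is an EON with $\epsilon_n=\delta_n=1$, widths at most $2^{2k+1}$ and coupling at most $\kappa-\Omega(1)$, such that $\min F=\min E+F_0$ for an explicit constant $F_0$. The entries of $\theta^{(n)}$ are at least $e^{-8}/K_n$.
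\end{lemma}
\begin{proof}
The states of layer $n\le N$ are the sign vectors $\sigma$ indexed by its variables. Layer $N+1$ has two states. Take $S=0$ and $X=0$, so that the input term vanishes. Let $e_n(\sigma,\sigma')=\sum_{a,b}J_{ab}\sigma_a\sigma_b'$ for $n<N$, and $e_N=0$. Starting from $z_1\equiv1$, set
\[
z_{n+1}(\sigma')=\sum_\sigma z_n(\sigma)e^{-e_n(\sigma,\sigma')},\qquad
\theta^{(n)}_{\sigma,\sigma'}=\frac{z_n(\sigma)e^{-e_n(\sigma,\sigma')}}{z_{n+1}(\sigma')} .
\]
These matrices are column-stochastic. Lemma \ref{lem:budget} gives $|e_n|\le2$, so each $z_n$ varies by a factor of at most $e^4$. The lower bound on the entries follows.

We have $-\log\theta^{(n)}=e_n-\log z_n+\log z_{n+1}$. The terms $\log z$ do not affect $a_n$, so $a_n\le\sum|J_{ab}|$. Lemma \ref{lem:budget} and \eqref{eq:U} now bound the coupling. In $F$, these terms telescope to the constant $\log z_{N+1}$.

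Let $u_a$ be the mean of $\sigma_a$ under the distribution of its layer. The remaining interaction is $\sum_{a<b}J_{ab}u_au_b$. For given means, the entropy of a layer is largest at the product distribution. There each sign contributes $u_a^2/2+\psi(u_a)-\log2$ to $F$. The last layer contributes $-\log2$ at its optimum. Substituting $u_a=\sqrt{H_{aa}}\,w_a$ gives the claim, with $F_0=\log z_{N+1}-(V+1)\log2$, where $V$ is the number of variables.
\end{proof}

\begin{lemma}[Hard instances: the gap]\label{lem:gap}
Let $\chi$ be the sum of $(H^\circ_{aa})^2$ over one segment, and $E_*=-3\nu/(4\chi)$. If \eqref{eq:part} is solvable, then $\min E\le\mu^2(E_*+Z^{-5})$. Otherwise $\min E\ge\mu^2(E_*+Z^{-4})$.
\end{lemma}
\begin{proof}
We have $1\le\chi\le4Z$. With $x_*=\sqrt{3/\chi}$,
\begin{equation}\label{eq:well}
\frac\chi{12}x^4-\frac12x^2=\frac\chi{12}(x^2-x_*^2)^2-\frac3{4\chi}.
\end{equation}
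Rescale by putting $\tilde E(w)=\mu^{-2}E(\sqrt\mu\,w)$. Then
\begin{equation}\label{eq:scaled}
0\le\tilde E(w)-\Big(\frac{H_0(w)}{2\mu}-\frac12\sum_tx_t^2+\frac1{12}\sum_aH_{aa}^2w_a^4\Big)\le\mu\sum_aH_{aa}^3w_a^6 .
\end{equation}

Suppose that $s$ solves \eqref{eq:part}. Give all variables of segment $t$ the value $x_*s_t$. On the other tracks set $w_{n+1,j}=w_{n,j}+d_{n,j}$. By \eqref{eq:part}, this is consistent with $w_{0,j}=w_{N+1,j}=0$. Choose the $y_{t,j}$ so that their squares in \eqref{eq:H} vanish. Then $H_0(w)=0$, all variables off track $0$ are $\mathcal O(\tau)$, and $\sqrt\mu\,w$ lies in the box. By \eqref{eq:pert}--\eqref{eq:scaled}, $\tilde E(w)\le E_*+\mathcal O(\tau Z^2)$.

Now suppose that \eqref{eq:part} has no solution, and let $w$ minimize $\tilde E$. Then $\tilde E(w)\le\tilde E(0)=0$. The diagonal entry at $x_t$ is at least $1/2$, and $x^4/48-x^2/2\ge-3$ for all $x$. So \eqref{eq:scaled} gives $H_0(w)\le6Z\mu$ and $|x_t|\le Z$ for all $t$.

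Every bracket with nonzero weight in \eqref{eq:H} is therefore at most $3Z\tau^3$ in absolute value. Summing these brackets along a segment, and along a whole track $j\ge1$, we obtain
\begin{equation}\label{eq:tele}
|w_a-x_t|\le3Z^2\tau^3\ \text{ on segment }t,\qquad\Big|\sum_t\alpha_{t,j}x_t\Big|\le3Z^2\tau .
\end{equation}
In \eqref{eq:scaled}, drop $H_0$ and the quartic terms off track $0$, which are nonnegative. With \eqref{eq:pert}, \eqref{eq:well} and \eqref{eq:tele}, this leaves
\[
\tilde E(w)\ge E_*+\frac\chi{12}\sum_t(x_t^2-x_*^2)^2-\mathcal O(\tau Z^6).
\]
Choose signs $s_t$ with $x_t=s_t|x_t|$. For some $j$ we have $|\sum_t\alpha_{t,j}s_t|\ge1$. By \eqref{eq:tele},
\[
x_*\le3Z^2\tau+Z\max_t\big||x_t|-x_*\big| .
\]
Since $x_*^2\ge3/(4Z)$, some $t$ has $||x_t|-x_*|\ge x_*/(2Z)$. Its term in the lower bound is at least $\chi x_*^4/(48Z^2)\ge3/(64Z^3)$. As $\tau Z^6=Z^{-14}$, the claim follows.
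\end{proof}

\begin{theorem}[Optimality of the dependence on the accuracy]\label{thm:lower}
Assume the exponential time hypothesis. For every $\kappa>1$ there is $c>0$ such that no algorithm finds $\eta$-solutions for all EON with rational parameters and coupling at most $\kappa$ in time
\[
\mathrm{poly}(\text{input length})\cdot\exp\Big(c\,\frac{\log^2(1/\eta)}{\log\log(1/\eta)}\Big).
\]
This holds even if $\epsilon_n=\delta_n=1$ for all $n$, and also for the $\Gamma$ step in training.
\end{theorem}
\begin{proof}
By the sparsification lemma \cite{ipz}, the hypothesis implies that for some $c_0>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $\mathcal O(2^{c_0M})$.

Take $k=\lceil\sqrt{M/\log M}\,\rceil$ and $\eta=\mu^2Z^{-7}=Z^{-247}$. By \eqref{eq:Z}, $\lambda=\Theta(\sqrt{M\log M})$, so $\lambda^2/\log\lambda=\Theta(M)$. Round the matrices of Lemma \ref{lem:embed} to rational column-stochastic matrices with relative error at most $\eta$. By the lower bound on their entries, $\mathcal O(k+\log Z)$ bits per entry suffice. The coupling stays below $\kappa$, and $F$ changes uniformly by $\mathcal O(\eta N)=\mathcal O(\mu^2Z^{-6})$. The network is written down in time $2^{\mathcal O(k)}\mathrm{poly}(M)=2^{o(M)}$.

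We also have $\eta\,\esum\le\mu^2Z^{-6}$. Evaluating $F-F_0$ at an $\eta$-solution therefore gives $\min E$ up to $\mathcal O(\mu^2Z^{-6})$. By Lemma \ref{lem:gap}, this decides the formula. The total time would be $2^{\mathcal O(cM)+o(M)}$, which is impossible for small $c$. The last layer of the network is decoupled, so fixing it to a training label only changes $F_0$ by a known amount.
\end{proof}

The range $\kappa>1$ cannot be extended to any $\kappa<1$. Indeed, by \eqref{eq:a}, for zero-sum $v$ the vectors $A_nv$ and $A_n^{\mathsf T}v$ are within $a_n\|v\|_1$ of a constant vector in $\ell^\infty$. By Lemma \ref{lem:soft}, the map \eqref{eq:stat} then contracts the norm $\max_n\|\cdot\|_1$ by the factor $\kappa$. This is the classical Dobrushin argument, and it shows that $\mathcal O(\lambda/(1-\kappa))$ sweeps suffice in that range.

\section{Methods}\label{sec:methods}

\subsection{Counting operations}
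As in \cite{eon}, the upper bounds count operations on real numbers, including $\exp$ and $\log$. A singular value decomposition of a matrix with sides $K\ge d$ is charged the customary $\mathcal O(Kd^2)$ operations, as in \cite{fd}. The lower bound is stated for Turing machines.

\subsection{Finite precision}
The gap between the two cost models is polynomial in the input length and in $\Phi$. In the orthonormal coordinates $\diag(q)^{1/2}u$, the maps $V_{nm}$ and $M_{nm}$ have entries that are polynomials in the entries of $W$ and in square roots of probabilities. No division by a small probability is needed. The projections may be taken from approximate singular value decompositions with halved tolerances, which changes their ranks by a constant factor. All fields may be clipped to $[-B,B]$.

Polynomially many bits then give each tuple in Lemma \ref{lem:refine} with a further error $\mathcal O(B^2r^2)$. This only replaces $12$ by a larger absolute constant. These errors do not accumulate, because each stage uses nothing about the previous one except that it is a cover. Hence, for rational input, Theorem \ref{thm:test}(a) holds on a Turing machine with time $\mathrm{poly}(\text{input length})\cdot\Phi$.

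\section{Discussion}
The guarantees for EON in \cite{eon} rest on the absence of competing stationary points. The results above rest on a property that survives at low temperature: however many stationary points there are, their values in any one layer lie near a short list, which can be computed from nearby layers.

\subsection{Key findings and implications}
For each fixed $\kappa>1$, Theorems \ref{thm:test} and \ref{thm:lower} determine the cost of accuracy in the $\Gamma$ problem as $\exp(\Theta(\log^2(1/\eta)/\log\log(1/\eta)))$, under the exponential time hypothesis. In particular, that hypothesis rules out an algorithm polynomial in both the network size and $1/\eta$.

At fixed coupling and accuracy, a global solution has the same order of cost as one sweep of coordinate descent. In training, the term $T\Kall$ of \cite{eon} becomes $T\Kend+\Kall$, so the number of data points no longer multiplies the depth. Theorem \ref{thm:test}(c) also certifies predictions: if all labels in the returned set favor the same class by a margin above $\sqrt\eta$, then every global minimizer favors that class.

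\subsection{Limitations and future directions}
The constants in $\Phi$ are large, and we make no claim of practical speed. We do not know whether the factor $\kappa^2$ in the exponent is necessary. Theorem \ref{thm:train} does not minimize the training loss jointly in all variables, and the coupling may grow during training. Trained parameters may fall in the null set of Lemma \ref{lem:unique}, although parts (a)--(c) of Theorem \ref{thm:test} still apply to them. Finally, the lower bound concerns the minimization of $F$ over all layers. We have not determined the cost of computing the label alone.

\end{document}
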